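# The Power of a Second Echo: Query Bounds for Learning Off-Diagonal OTOCs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiew, Angrisani and Holmes showed that $M$ out-of-time-ordered correlators (OTOCs) of weight $w$ on $n$ qubits can be estimated from $O(9^w\log M/\epsilon^2)$ Loschmidt echoes, while diagonal OTOCs cost only $3^w$ in place of $9^w$. We determine how far the general rate can be improved, for worst-case doubly stochastic dynamics, $w\le n/50$ and $\epsilon\le1/36$. With one echo per run, the factor $9^w$ is necessary for all input states, ancillas and measurements, which closes a gap left in their work. With two echoes per run and no ancillas, $O(3^w\log M/\epsilon^4)$ queries suffice. With $k\le n$ ancillas, the same method estimates *all* OTOCs from $O(n2^{n-k}/\epsilon^4)$ queries. We prove that these two rates are optimal up to the factors $\log M$ and $n$, provided $\epsilon^2\ge3^{-w}$ and $\epsilon^2\ge2^{k-n}$ respectively, even among adaptive protocols that chain arbitrarily many echoes. The saving comes from the self-adjointness of the echo. With the same resources, the Pauli transfer matrix of a general channel requires $\Omega(9^w/\epsilon^2)$ and $\Omega(4^{n-k}/\epsilon^2)$ queries.

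## I. Introduction

An OTOC is measured by an echo: the system evolves forward, receives a perturbation, and evolves back. Echoes are expensive, and a map of operator spreading involves many OTOCs. One therefore wants to extract as many correlators as possible from each echo.

Chiew, Angrisani and Holmes [1] addressed this by applying classical shadows [2] to the vectorized operator. They found a quadratic gap between diagonal OTOCs of weight $w$, which cost $3^w$, and general ones, which cost $9^w$. They proved the latter optimal for one echo per run, product inputs and local measurements. For entangled inputs their lower bound weakens to $(9/2)^w$, and they left this gap open. They also asked for the tradeoff between qubits, depth and samples. Their rates for OTOCs coincide with those for Pauli transfer matrix (PTM) elements of arbitrary channels [3], which suggests that being an echo makes a channel no easier to learn.

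Our first result is an algorithm that does use the echo structure. Two echoes with a random Pauli string between them turn the square of any OTOC into a diagonal quantity. At fixed accuracy, this removes the quadratic gap without adding a qubit.

Our remaining results are lower bounds. They show that one echo per run cannot give this saving, and that in the regimes of Table I more than two give nothing further. They also show that the saving is unavailable for general channels. The main bound, Theorem 3, covers protocols whose ancillas stay coherent throughout the experiment. To our knowledge, the best earlier channel bounds in this model are $\Omega(2^{(n-k)/3})$ with $k$ ancillas [5] and $\Omega(2^n/\epsilon^2)$ with none [5,6], both inherited from Pauli channels. For the full PTM we obtain $\Omega(4^{n-k}/\epsilon^2)$, which is tight up to a factor $n$ at fixed accuracy.

| Problem | Ancillas | Queries per run | Upper bound, $\times\log M$ | Lower bound |
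|---|---|---|---|---|
| Weight-$w$ OTOCs | any | 1 | $9^w/\epsilon^2$ [1] | same (Thm. 2) |
| Weight-$w$ OTOCs | 0 | unlimited | $\min\{9^w/\epsilon^2,\ 3^w/\epsilon^4\}$ | same (Cor. 1) |
| Weight-$w$ OTOCs | $k$ | constant, $\ge2$ | $\min\{9^w/\epsilon^2,\ R_k/\epsilon^4\}$ | same (Thm. 4) |
| All OTOCs | $k$ | unlimited | $2^{n-k}/\epsilon^4$ | same if $\epsilon^2\ge2^{k-n}$ (Cor. 2) |
| Weight-$w$ PTM elements | 0 | unlimited | $9^w/\epsilon^2$ [1] | same (Cor. 1) |
| All PTM elements | $k$ | unlimited | $4^{n-k}/\epsilon^4$ | $4^{n-k}/\epsilon^2$ (Cor. 2) |

**Table I.** Query bounds up to constants, for $w\le n/50$, $k\le n$ and $\epsilon\le1/36$. Upper bounds carry an extra factor $\log M$, where $M$ is the number of estimated quantities. All lower bounds allow adaptivity. The factor $R_k$, defined in Eq. (2), runs from $3^w$ at $k=0$ to $1$ at $k=n$.

## II. Framework

Let $n\ge2$ and $d=2^n$. Write $\mathcal P_n$ for the Pauli strings, $\mathcal S_w$ for those of weight $w\ge1$, and $\mathcal S_{\rm all}$ for all nonidentity strings. The PTM elements of a channel $\mathcal N$ are
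$$F_{PQ}(\mathcal N)=\operatorname{tr}(P\,\mathcal N(Q))/d .$$

As in [1], an *echo* is a channel $\mathcal L=\mathcal E^\dagger\circ\widetilde O\circ\mathcal E$, where $\mathcal E$ is doubly stochastic and $\widetilde O$ is conjugation by a Pauli string $O$. Its PTM elements are the OTOCs, and they are symmetric:
$$F_{PQ}(\mathcal L)=\operatorname{tr}\big(\mathcal E(P)\,O\,\mathcal E(Q)\,O\big)/d=F_{QP}(\mathcal L).\tag{1}$$

For a set $\mathcal S$ of nonidentity strings, the problem $\mathrm{OTOC}(\mathcal S)$ asks for all $M=|\mathcal S|^2$ elements $F_{PQ}$, $P,Q\in\mathcal S$, of an unknown echo. All estimates must be within $\epsilon$, with probability at least $2/3$. The problem $\mathrm{PTM}(\mathcal S)$ asks the same for an unknown doubly stochastic channel.

A *protocol with $k$ ancillas* holds the $n$-qubit system $S$, a $k$-qubit register $A$, and an unlimited classical record. A query applies the unknown channel to $S$. Between queries the protocol may apply any instrument with finitely many outcomes to $SA$, chosen according to the record. Its cost $N$ is the worst-case number of queries.

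The protocol has *depth $D$* if it consists of runs of at most $D$ queries, with $SA$ prepared afresh for each run. Depth one is what [1] calls having no quantum memory. The protocol is *non-adaptive* if the choice of runs does not depend on the outcomes of earlier runs.

The costs below are governed by
$$R_k(\mathcal S_w)=\frac{3^w\binom nw}{[z^w]\,(1+3z)^k(1+z)^{n-k}},\qquad R_k(\mathcal S_{\rm all})=\frac{4^n-1}{2^{n+k}-1}=\Theta(2^{n-k}),\tag{2}$$
where $[z^w]$ extracts a coefficient. We have $R_0(\mathcal S_w)=3^w$. For $w\le\sqrt n/10$, one has $R_k(\mathcal S_w)=\Theta\big((3n/(n+2k))^w\big)$ [10, Lemma 7].

## III. Algorithms

*Double-echo shadow.* The factor $9^w$ arises because the input must match $Q$ and the measurement must independently match $P$. In a sequence of two echoes, we can instead follow the path $P\to Q\to P$. The same string now appears at both ends, so there is only one match to pay for. A random Pauli string between the echoes lets us select $Q$ in post-processing, at no cost in variance. By Eq. (1), the amplitude of the path is $F_{PQ}^2$.

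**Theorem 1 (Double-echo shadow).** *Let $\mathcal S$ be $\mathcal S_w$ or $\mathcal S_{\rm all}$, let $0\le k\le n$, and let $0<\epsilon\le1$.*

1. *A non-adaptive depth-two protocol with $k$ ancillas estimates all magnitudes $|F_{PQ}(\mathcal L)|$, $P,Q\in\mathcal S$, to error $\epsilon$ with probability at least $2/3$, using $O(R_k\log M/\epsilon^4)$ queries.*
2. *With one further adaptive stage, $\mathrm{OTOC}(\mathcal S)$ is solved within the same bound.*
3. *A two-stage protocol of depth two with $k$ ancillas solves $\mathrm{PTM}(\mathcal S)$ using $O(R_k^2\log M/\epsilon^4)$ queries.*

The proof is in Appendix B. For $\mathcal S_w$ and $k=0$, part 1 needs only product inputs, single-qubit gates and single-qubit measurements. The sign stage uses a general measurement, and we claim only query efficiency for it.

Several ingredients are known. Probes made of $k$ Bell pairs and a stabilizer state come from Pauli channel estimation [4,7]. Selecting a Pauli component by a character average is used in randomized benchmarking [13], and sequences of two echoes underlie measurements of second-order OTOCs [12]. We recover signs with the mimicking method of [8,11]. Part 3 applies partial Bell sampling [8,10] at both ends of the channel.

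## IV. Learning lower bounds and separations

Throughout this section $0<\epsilon\le1/36$. Every bound holds even if only the magnitudes $|F_{PQ}|$ are requested.

*One echo per run.* We first close the gap between $(9/2)^w$ and $9^w$ in [1, Theorem 13], and also remove the restriction to local measurements.

**Theorem 2 (Single-echo lower bound).** *Let $w\le n/50$. Consider depth-one protocols with arbitrary input states, arbitrary measurements and any number of ancillas.*

1. *An adaptive protocol for $\mathrm{OTOC}(\mathcal S_w)$ needs $\Omega(9^w/\epsilon^2)$ queries.*
2. *Let $2\le m\le\binom{|\mathcal S_w|}{2}$. A non-adaptive protocol that can predict any $m$ weight-$w$ OTOCs, named after the data are taken, needs $\Omega(9^w\log m/\epsilon^2)$ queries.*

*For $n/50<w\le n/2$, both bounds hold after division by $w$.*

*Proof sketch.* Conditioned on its outcome, a run defines a $2n$-qubit state on the input and output of the channel. The information gained is controlled by the mean square of $\langle P\otimes Q\rangle$ in that state. We bound this by a generating function, a device also used by Kim and Oh [7]. A contour estimate then extracts weight exactly $w$ with only a constant loss. See Appendix C.

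*Any number of echoes.* Define the commutation index (cf. [8,11]) of $\mathcal S$ and a derived quantity by
$$\gamma=\max_\tau\ \mathbb E_{P\in\mathcal S}\operatorname{tr}(\tau P)^2,\qquad \mu=2^k\gamma+\frac{4^k}{|\mathcal S|},\tag{3}$$
where $\tau$ ranges over $n$-qubit states.

**Theorem 3 (Lower bound at unlimited depth).** *For every set $\mathcal S$ of nonidentity Pauli strings, an adaptive protocol with $k$ ancillas and unlimited depth needs*
$$N=\Omega\!\left(\frac1{\mu^2\epsilon^2}\right)\ \text{for }\mathrm{PTM}(\mathcal S),\qquad N=\Omega\!\left(\min\left\{\frac1{\mu^2\epsilon^2},\frac1{\mu\epsilon^4}\right\}\right)\ \text{for }\mathrm{OTOC}(\mathcal S).$$

*Proof sketch.* We perturb the depolarizing channel by one hidden PTM element, pull the final test backward through the protocol, and track its second moment along the unperturbed run. The perturbation must pass a bottleneck of rank $2^k$ at the input and one of rank $2^{k+1}$ at the output. Each costs a factor $O(\mu)$, and we show that the two factors multiply. An echo also contains the reversed element. A signal can then bypass the second bottleneck by entering the next query, at the price of another factor $\epsilon^2$. See Appendix D.

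Backward potentials, and the separation of fresh from stored information, were used by Tao and Shen [9,10] for learning states with persistent memory. They obtained $\Omega(2^{n-k}/\epsilon^2)$ for all Pauli expectation values. What is new here is the treatment of chosen inputs, the product of two bottlenecks, and the $\epsilon^{-4}$ term.

**Corollary 1 (Weight $w$, no ancillas).** *Let $w\le n/50$. Without ancillas and at any depth, $\mathrm{OTOC}(\mathcal S_w)$ needs $\Omega(\min\{9^w/\epsilon^2,3^w/\epsilon^4\})$ queries, and $\mathrm{PTM}(\mathcal S_w)$ needs $\Omega(9^w/\epsilon^2)$. Both bounds are attained up to a factor $O(\log M)$.*

**Corollary 2 (All weights, $k$ ancillas).** *Let $0\le k\le n$. At any depth, $\mathrm{OTOC}(\mathcal S_{\rm all})$ needs $\Omega(\min\{4^{n-k}/\epsilon^2,2^{n-k}/\epsilon^4\})$ queries, and $\mathrm{PTM}(\mathcal S_{\rm all})$ needs $\Omega(4^{n-k}/\epsilon^2)$. Up to a factor $O(n)$, the first bound is attained if $k=0$ or $\epsilon^2\ge2^{k-n}$, and the second if $k=0$ or $\epsilon$ is constant.*

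At fixed accuracy and up to logarithmic factors, learning an echo therefore costs the square root of learning a general channel in these settings.

*Low weight with many ancillas.* For $\mathcal S_w$, Theorem 3 deteriorates as $k$ grows. At constant depth we can determine the dependence on $k$ as well.

**Theorem 4 (Ancilla tradeoff at constant depth).** *Fix $D\ge2$, and let $w\le n/50$ and $0\le k\le n$. An adaptive protocol of depth $D$ with $k$ ancillas needs*
$$N=\Omega\big(\min\{9^w/\epsilon^2,\ R_k(\mathcal S_w)/\epsilon^4\}\big)$$
*queries for $\mathrm{OTOC}(\mathcal S_w)$, with a constant depending only on $D$. For non-adaptive protocols the bound gains a factor $\log M$.*

*Proof sketch.* Expand the likelihood ratio of a run in the perturbation. Odd orders obey the estimate behind Theorem 2. Even orders reduce to correlations $\langle Q\otimes Q\rangle$ in states of Schmidt rank at most $2^k$, which are controlled by the noisy Hausdorff–Young inequality of Tao and Shen [10]. See Appendix C.

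The analogous tradeoff for two-copy learning of states is proved in [10] for $w\le\sqrt n/10$. The reduction for echoes and the extension to weights linear in $n$ are added here.

## V. Discussion

The quadratic gap between diagonal and general OTOCs is a feature of protocols with one echo per run. Entanglement cannot remove it, but a second echo does, at the price of replacing $\epsilon^{-2}$ by $\epsilon^{-4}$. Without ancillas, that price is unavoidable, and the better of the shadow of [1] and the double-echo shadow is optimal up to $\log M$.

Several questions remain open:

1. Our adaptive lower bounds omit the factor $\log M$.
2. For low weight, many ancillas and unlimited depth, our bounds do not match.
3. The hard instances are very noisy, as in [1], so the lower bounds say nothing about dynamics promised to be unitary.
4. We do not know whether the signs can be recovered at cost $3^w$ with local gates or efficient computation.

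## References

[1] S.-H. Chiew, A. Angrisani and Z. Holmes, *The Complexity of Dynamical Correlators: Operator Shadows and Exponential Learning Separations*, arXiv:2607.15493.

[2] H.-Y. Huang, R. Kueng and J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nat. Phys. **16**, 1050 (2020).

[3] M. C. Caro, *Learning quantum processes and Hamiltonians via the Pauli transfer matrix*, ACM Trans. Quantum Comput. **5**(2) (2024).

[4] S. Chen, S. Zhou, A. Seif and L. Jiang, *Quantum advantages for Pauli channel estimation*, Phys. Rev. A **105**, 032435 (2022).

[5] S. Chen and W. Gong, *Efficient Pauli channel estimation with logarithmic quantum memory*, PRX Quantum **6**, 020323 (2025).

[6] S. Chen, C. Oh, S. Zhou, H.-Y. Huang and L. Jiang, *Tight bounds on Pauli channel learning without entanglement*, Phys. Rev. Lett. **132**, 180805 (2024).

[7] M. Kim and C. Oh, *On the fundamental resource for exponential advantage in quantum channel learning*, arXiv:2507.11089.

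[8] S. Chen, W. Gong and Q. Ye, *Optimal tradeoffs for estimating Pauli observables*, arXiv:2404.19105.

[9] Y. Tao and H. Shen, *Structural lower bounds for quantum property estimation with persistent memory*, arXiv:2611.05792.

[10] Y. Tao and H. Shen, *Linear quantum memory for low-weight Pauli estimation*, arXiv:2612.50492.

[11] R. King, D. Gosset, R. Kothari and R. Babbush, *Triply efficient shadow tomography*, arXiv:2404.19211.

[12] Google Quantum AI and Collaborators, *Observation of constructive interference at the edge of quantum ergodicity*, Nature **646**, 825 (2025).

[13] J. Helsen, X. Xue, L. M. K. Vandersypen and S. Wehner, *A new class of efficient randomized benchmarking protocols*, npj Quantum Inf. **5**, 71 (2019).

[14] J. N. Darroch, *On the distribution of the number of successes in independent trials*, Ann. Math. Statist. **35**, 1317 (1964).

---

## Appendix A: Preliminaries

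### 1. Hard instances

Put $\alpha=3\epsilon\le1/12$. Set $\beta=0$ for the PTM problem and $\beta=\alpha$ for the OTOC problem. For nonidentity strings $P,Q$, possibly equal, define
$$\Lambda_{P,Q}(X)=\frac1d\Big[\mathbb 1\operatorname{tr}X+\alpha P\operatorname{tr}(QX)+\beta Q\operatorname{tr}(PX)\Big],\qquad \Lambda_0(X)=\frac{\mathbb 1}{d}\operatorname{tr}X.\tag{A1}$$
These channels are doubly stochastic, since $\alpha+\beta\le1$. The following construction is that of [1, Lemma 2].

**Lemma 1.** *For $\beta=\alpha$, all channels in (A1) are echoes with the same perturbation $O=X_2$.*

*Proof.* Let $Z_\pm=Z_1\pm Z_2$, $a=\sqrt{\alpha/2}$ and
$$\mathcal E(X)=\frac1d\big[\mathbb 1\operatorname{tr}X+aZ_+\operatorname{tr}(PX)+aZ_-\operatorname{tr}(QX)\big].$$
Since $Z_+Z_-=0$ and $Z_+^2+Z_-^2=4\cdot\mathbb 1$, the operator $Z_+\otimes P^T+Z_-\otimes Q^T$ has norm $2$. As $a\le1/2$, the Choi operator of $\mathcal E$ is positive, so $\mathcal E$ is a doubly stochastic channel. Conjugation by $X_2$ exchanges $Z_+$ and $Z_-$, and $\operatorname{tr}Z_\pm^2=2d$. Hence $\mathcal E^\dagger\circ\widetilde O\circ\mathcal E=\Lambda_{P,Q}$. Taking $a=0$ gives $\Lambda_0$. ∎

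Let a protocol *accept* if one of its estimates exceeds $3\epsilon/2$ in absolute value. A correct protocol accepts $\Lambda_0$ with probability at most $1/3$. It accepts each $\Lambda_{P,Q}$, $P,Q\in\mathcal S$, with probability at least $2/3$. Unless stated otherwise, $P$ and $Q$ are independent and uniform in $\mathcal S$.

### 2. The purified null experiment

Refine the record so that each initial state is pure and each instrument outcome has a single Kraus operator. The protocol is free to ignore the added information.

We implement the $t$-th query to $\Lambda_0$ as follows. The system is moved to an environment register $I_t$. It is replaced by half of a maximally entangled state $|\Phi\rangle_{SJ_t}$, whose other half $J_t$ also belongs to the environment. For a Pauli string $\sigma$, write $\sigma_t$ for $\sigma$ acting on $I_t$, and $\hat\sigma_t$ for $\sigma^T$ acting on $J_t$. Then
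$$\Lambda_{P,Q}(X)=\operatorname{tr}_{I_tJ_t}\!\Big[\big(\mathbb 1+\alpha Q_t\hat P_t+\beta P_t\hat Q_t\big)\big(X_{I_t}\otimes|\Phi\rangle\langle\Phi|\big)\Big].\tag{A2}$$

At the moment of query $t$, each record $h$ of the null experiment has an unnormalized pure state
$$\psi_{t,h}\in A\otimes E_t,\qquad E_t=I_1J_1\cdots I_{t-1}J_{t-1}I_t .$$
Its squared norm is the probability of $h$. It does not depend on $P$ or $Q$, and its marginal on $E_t$ has rank at most $2^k$.

## Appendix B: Double-echo shadows

We prove Theorem 1.

### 1. Probes

Define $\chi(\sigma,P)=\pm1$ by $\sigma P\sigma=\chi(\sigma,P)P$. For uniform $\sigma\in\mathcal P_n$, orthogonality of characters gives
$$\mathbb E_\sigma\,\chi(\sigma,P)\,\widetilde\sigma=\mathcal T_P,\qquad \mathcal T_P(X)=P\operatorname{tr}(PX)/d.\tag{B1}$$

For $\mathcal S_w$, let $U$ be a uniform permutation of the qubits followed by independent uniform single-qubit Clifford gates. For $\mathcal S_{\rm all}$, let $U$ be a uniform $n$-qubit Clifford unitary. Say that $U$ *hits* $P$ if
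$$U^\dagger PU=\pm P'\otimes Z^b\quad\text{for some }P'\in\mathcal P_k,\ b\in\{0,1\}^{n-k}.$$
Up to sign, $U^\dagger PU$ is uniform in $\mathcal S$. Counting the strings of this form shows that each $P\in\mathcal S$ is hit with probability $1/R_k$.

The probe $\omega_U$ consists of Bell pairs between $A$ and the first $k$ system qubits, and $|0\rangle$ on the other qubits, followed by $U$ on the system. If $U$ hits $P$, the probe is stabilized by
$$T_P=U(P'\otimes Z^b)U^\dagger\otimes P'^T=\pm P\otimes P'^T .$$

### 2. Magnitudes

One run proceeds as follows.

1. Draw $U$ and independent uniform strings $\sigma_0,\sigma_1,\sigma_2$. Prepare $\omega_U$.
2. Apply $\widetilde\sigma_0,\ \mathcal L,\ \widetilde\sigma_1,\ \mathcal L,\ \widetilde\sigma_2$ to the system, in this order.
3. Apply $U^\dagger$. Measure the $k$ pairs in the Bell basis and the other qubits in the computational basis.

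The outcome determines the eigenvalue $m_P$ of $T_P$ for every hit $P$. Define
$$Y_{PQ}=R_k\,m_P\,\chi(\sigma_0,P)\,\chi(\sigma_1,Q)\,\chi(\sigma_2,P)$$
if $U$ hits $P$, and $Y_{PQ}=0$ otherwise. Given a hitting $U$, Eq. (B1) shows that $Y_{PQ}/R_k$ has mean
$$\operatorname{tr}\big[T_P\,(\mathcal T_P\mathcal L\,\mathcal T_Q\mathcal L\,\mathcal T_P\otimes\mathrm{id})(\omega_U)\big]=F_{PQ}F_{QP}\operatorname{tr}(T_P\omega_U)=F_{PQ}^2.\tag{B2}$$
Thus $\mathbb EY_{PQ}=F_{PQ}^2$, $|Y_{PQ}|\le R_k$ and $\mathbb EY_{PQ}^2=R_k$.

By Bernstein's inequality and a union bound, $O(R_k\log M/\epsilon^4)$ runs estimate every $F_{PQ}^2$ to error $\epsilon^2/64$, with probability at least $5/6$. Taking square roots of the positive parts gives numbers $g_{PQ}$ within $\epsilon/8$ of $|F_{PQ}|$. This proves part 1.

### 3. Signs

Choose any channel $\mathcal M$ with $\big||F_{PQ}(\mathcal M)|-g_{PQ}\big|\le\epsilon/8$ for all $P,Q\in\mathcal S$. If the first stage succeeded, such a channel exists, since $\mathcal L$ is one. Finding it takes no queries.

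Repeat the experiment with the second echo replaced by $\mathcal M$. The mean in (B2) becomes $F_{PQ}(\mathcal M)F_{PQ}(\mathcal L)$. Estimate all these products to error $\epsilon^2/4$, with probability at least $5/6$.

If $g_{PQ}\le\epsilon/2$, output $0$, with error at most $5\epsilon/8$. Otherwise $|F_{PQ}(\mathcal M)|\ge3\epsilon/8$, and dividing by $F_{PQ}(\mathcal M)$ gives error at most $2\epsilon/3$. This proves part 2.

### 4. General channels

Surround each query with independent uniform Pauli strings, and weight the outcome by their characters at $Q$ (before) and $P$ (after). By (B1), each query then acts on average as $X\mapsto F_{PQ}\,P\operatorname{tr}(QX)/d$.

Draw $U$ and $U'$ independently, and perform the following run.

1. Prepare $\omega_U$, query, and apply $U'^\dagger$.
2. Measure the last $n-k$ system qubits, obtaining $x$, and reset them to $|0\rangle$. Swap the first $k$ system qubits with $A$.
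3. Apply $U$, query, and apply $U'^\dagger$.
4. Measure the $k$ pairs in the Bell basis and the other qubits in the computational basis, obtaining $x'$ from the latter.

With probability $R_k^{-2}$, we have both $U^\dagger QU=\pm Q'\otimes Z^b$ and $U'^\dagger PU'=\pm P'\otimes Z^{b'}$. In that case, multiply the measured eigenvalue of $P'\otimes P'$ by $(-1)^{b'\cdot(x+x')}$ and by the characters.

The two inputs contribute $\operatorname{tr}(Q'Q'^T)/2^k$ to the mean, which is a known sign. The two outputs contribute $1$. The mean is therefore $F_{PQ}^2$ up to that sign. The two preceding stages now apply with $R_k^2$ in place of $R_k$, which proves part 3. ∎

For $k=0$, stopping after the first measurement gives an unbiased estimator of $F_{PQ}$, up to a known sign, whenever both strings are hit. This yields the standard depth-one bound
$$N=O(R_0^2\log M/\epsilon^2),\tag{B3}$$
which for $\mathcal S_w$ is [1, Theorem 1].

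## Appendix C: Lower bounds at bounded depth

We prove Theorems 2 and 4. Here $\mathcal S=\mathcal S_w$ and $\beta=\alpha$, and $C$ denotes absolute constants.

### 1. Correlations of fixed weight

Put $W_k(z)=(1+3z)^k(1+z)^{n-k}$. For $1\le w\le n/2$, define $r>0$ by $rW_k'(r)/W_k(r)=w$. Then $nr/(1+r)\le w\le3nr$, so $r\le w/(n-w)\le1$.

The polynomial $W_k(rz)/W_k(r)$ generates a sum of independent Bernoulli variables with integer mean $w$ and variance at most $w$. Such a sum has a mode at $w$ [14]. By Chebyshev's inequality, mass at least $3/4$ lies on at most $5\sqrt w$ integers. Hence
$$r^{-w}W_k(r)\le7\sqrt w\,[z^w]W_k.\tag{C1}$$

**Lemma 2 (Coefficient extraction).** *Let $w\le n/50$. Suppose $f(z)=\mathbb E\prod_{i=1}^n(1+z\lambda_i)$ for jointly distributed $\lambda_i\in[-3,3]$. Suppose also that $f$ has nonnegative coefficients and that $f\le W_k$ on $[0,1]$. Then $[z^w]f\le C\,[z^w]W_k$.*

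*Likewise, suppose $f(z_1,z_2)=\mathbb E\prod_{i=1}^n(1+z_1\lambda_i)(1+z_2\lambda_i')$, with $\lambda_i,\lambda_i'\in[-3,3]$, has nonnegative coefficients and is at most $W_k(z_1)W_k(z_2)$ on $[0,1]^2$. Then $[z_1^wz_2^w]f\le C\,([z^w]W_k)^2$.*

*Proof.* Here $r\le1/49$. For $z=x+iy=re^{i\theta}$ and $|\lambda|\le3$, we have $1+x\lambda\ge46/49$, and so
$$|1+z\lambda|\le(1+x\lambda)\,e^{6y^2}.$$
Since the coefficients of $f$ are nonnegative,
$$|f(z)|\le e^{6ny^2}f(x)\le e^{6ny^2}f(|x|)\le e^{6ny^2}W_k(|x|).$$
On $[0,r]$ we have $(\ln W_k)'\ge0.98\,n$. Also $r-|x|\ge\frac r2\sin^2\theta$. Therefore
$$|f(z)|\le W_k(r)\,e^{(6r-0.49)nr\sin^2\theta}\le W_k(r)\,e^{-w\sin^2\theta/9}.$$
Cauchy's formula gives $[z^w]f\le Cr^{-w}W_k(r)/\sqrt w$, and (C1) finishes the first claim. For the second, apply the same estimates to both variables on the torus $|z_1|=|z_2|=r$. ∎

For Theorem 4 we also need the following result.

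**Noisy Hausdorff–Young inequality** [10, Theorem 2]. *Let $q\in[0,1]$. Let each factor of a random string $\sigma$ be $\mathbb 1$ with probability $1-3q/4$ and each of $X,Y,Z$ with probability $q/4$, independently. Then every $n$-qubit operator $T$ satisfies*
$$\mathbb E_\sigma\big|d^{-1}\operatorname{tr}(T^\dagger\sigma T\sigma)\big|^2\le\big(d^{-1}\operatorname{tr}|T|^p\big)^{4/p},\qquad p=\frac4{2-\log_2(1-q/2)}.$$

Define
$$\Delta=\max_\tau\mathbb E_{P,Q}\operatorname{tr}\big(\tau\,(P\otimes Q)\big)^2,\qquad\Gamma_k=\max_\phi\mathbb E_Q\langle\phi|Q\otimes Q|\phi\rangle^2.$$
Here $\tau$ ranges over $2n$-qubit states, and $\phi$ over unit vectors on $n+n$ qubits with Schmidt rank at most $2^k$.

**Lemma 3.** *For $w\le n/50$, we have $\gamma^2\le\Delta\le C\,9^{-w}$ and $\Gamma_k\le C/R_k$. For $w\le n/2$, we have $\Delta\le Cw\,9^{-w}$.*

*Proof.* Product states give $\gamma^2\le\Delta$. Writing $|P|$ for the weight, consider
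$$f(z_1,z_2)=\sum_{P,Q\in\mathcal P_n}z_1^{|P|}z_2^{|Q|}\operatorname{tr}\big(\tau\,(P\otimes Q)\big)^2.$$
This is the expectation in $\tau^{\otimes2}$ of a tensor product of operators $\mathbb 1+z_j(XX+YY+ZZ)$, one for each of the $2n$ qubits. The eigenvalues of $XX+YY+ZZ$ are $1$ and $-3$. So $f$ has the form required in Lemma 2, and $f\le(1+z_1)^n(1+z_2)^n$ on $[0,1]^2$.

For $w\le n/50$, Lemma 2 with $k=0$ bounds $[z_1^wz_2^w]f$ by $C\binom nw^2$. For $w\le n/2$, this coefficient is at most $r^{-2w}f(r,r)\le49w\binom nw^2$, by (C1). Dividing by $|\mathcal S_w|^2$ gives the bounds on $\Delta$.

For $\Gamma_k$, write $\phi$ as the vectorization of $T/\sqrt d$, where $\operatorname{rank}T\le2^k$ and $\operatorname{tr}T^\dagger T=d$. By Hölder's inequality, the right side of the cited inequality is at most $(2^{k-n})^{4/p-2}=(1-q/2)^{n-k}$. Setting $q=4z/(1+3z)$ gives
$$f(z):=\sum_{Q\in\mathcal P_n}z^{|Q|}\langle\phi|Q\otimes Q|\phi\rangle^2\le W_k(z),\qquad0\le z\le1.$$
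This $f$ is the expectation in $\phi^{\otimes2}$ of a tensor product of $n$ operators $\mathbb 1+z(X^{\otimes4}+Y^{\otimes4}+Z^{\otimes4})$. The operator in parentheses has norm at most $3$, so Lemma 2 applies. Dividing by $|\mathcal S_w|$ gives $\Gamma_k\le C/R_k$. ∎

### 2. The likelihood ratio of one run

End each run with a complete rank-one measurement of $SA$, and add its result to the record. Fix a run record $x$ of positive null probability, with $D'\le D$ queries. It leaves the environment $I_1J_1\cdots I_{D'}J_{D'}$ in a unit vector $\phi_x$. By (A2), the likelihood ratio is
$$\ell_{P,Q}(x)=\frac{\Pr_{P,Q}[x]}{\Pr_0[x]}=\Big\langle\phi_x\Big|\prod_{t=1}^{D'}\big(\mathbb 1+\alpha Q_t\hat P_t+\alpha P_t\hat Q_t\big)\Big|\phi_x\Big\rangle\ \ge\ (1-2\alpha)^D.\tag{C2}$$
Records of null probability zero also have probability zero under $\Lambda_{P,Q}$.

For each $t$, the vector $\phi_x$ arises from some $\psi_{t,h}$ by a linear map on $A$. It therefore has Schmidt rank at most $2^k$ across the cut between $E_t$ and the later registers.

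**Lemma 4.** *For every such $x$, we have $\mathbb E_{P,Q}(\ell_{P,Q}(x)-1)^2\le\eta$, where*
$$\sqrt\eta=\sinh(2\alpha D)\sqrt\Delta+\big(\cosh(2\alpha D)-1\big)\sqrt{\Gamma_k}.$$
*For $D=1$ one may take $\eta=4\alpha^2\Delta$, with any number of ancillas.*

*Proof.* At order $\alpha^j$, the product in (C2) has at most $(2D)^j/j!$ terms. Up to sign, each is $P^{\otimes j}\otimes Q^{\otimes j}$ on $2j$ distinct registers.

For odd $j$, there is a Clifford unitary that maps $\sigma^{\otimes j}$ to $\pm\sigma\otimes\mathbb 1$ for all strings $\sigma$ simultaneously. Indeed, at each site $X^{\otimes j}$ and $Z^{\otimes j}$ anticommute, so they can be mapped to $X$ and $Z$ on one qubit. Apply this to the $P$ registers and to the $Q$ registers. It follows that the expectation of a term of odd order has mean square at most $\Delta$.

Now let $j\ge2$ be even, and let $t$ be the first query occurring in the term. By symmetry, assume $I_t$ carries $Q$. Cut the registers after $I_t$. The right side contains all copies of $P$ and an odd number $j-1$ of copies of $Q$. A Clifford unitary on that side merges those copies of $Q$ into one register.

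Fix $P$. Measure everything except $I_t$ and the merged register, in a basis that is a product across the cut and diagonalizes $P^{\otimes j}$. This basis does not depend on $Q$, and the measurement does not increase the Schmidt rank. The expectation of the term is thus an average of numbers $\pm\langle\phi|Q\otimes Q|\phi\rangle$, with each $\phi$ of Schmidt rank at most $2^k$. By Jensen's inequality, its mean square over $Q$ is at most $\Gamma_k$.

Minkowski's inequality sums the terms. For $D=1$ there are just two terms, both of order one. ∎

### 3. Proof of Theorems 2 and 4

*Adaptive protocols.* There are at most $N$ runs containing a query. Use the chain rule for relative entropy, the identity $\mathbb E_0\ell=1$, and the inequality $\ell-1-\ln\ell\le(\ell-1)^2/\ell$. Since the null distribution does not depend on $(P,Q)$, we get
$$\mathbb E_{P,Q}\,\mathrm{KL}(\Pr\nolimits_0\|\Pr\nolimits_{P,Q})\le N\eta\,(1-2\alpha)^{-D}.$$
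The acceptance test and Pinsker's inequality show that each divergence is at least $2/9$. Hence $N=\Omega(1/\eta)$ for fixed $D$.

*Non-adaptive protocols.* Draw a uniform list of $m$ different unordered pairs of distinct strings. Choose a uniform entry $\{P,Q\}$ of the list, and supply $\Lambda_{P,Q}$. After the measurements, ask for the OTOCs on the list.

The answers identify the chosen entry with probability at least $2/3$. By Fano's inequality, the mutual information between the entry and the data, given the list, is $\Omega(\log m)$.

This information is at most $\mathbb E\,\mathrm{KL}(\Pr_{P,Q}\|\Pr_0)$. Given the protocol's random seed, the runs are independent, and each contributes at most $\mathbb E_0(\ell-1)^2$. The pair is distributed as two independent strings conditioned on $P\ne Q$, an event of probability at least $5/6$. So the information is at most $\frac65N\eta$, and $N=\Omega(\log m/\eta)$. For the full problem, take $m=\binom{|\mathcal S_w|}2$.

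It remains to insert Lemma 3. For $D=1$, it gives $\eta=O(\epsilon^29^{-w})$ when $w\le n/50$, and $\eta=O(\epsilon^2w9^{-w})$ when $w\le n/2$. This proves Theorem 2. For fixed $D$ and $w\le n/50$, it gives $\eta=O(\epsilon^29^{-w}+\epsilon^4/R_k)$, which proves Theorem 4. ∎

## Appendix D: Lower bound at unlimited depth

We prove Theorem 3 in the explicit form
$$N\ \ge\ \frac1{144\,\alpha^2\,(25\mu^2+2\beta^2\mu)}.\tag{D1}$$

**Lemma 5.** *Let $\Pi$ be a projector of rank at most $s$ on a space containing an $n$-qubit register on which $P$ acts. Let $v$ be a vector in this space tensored with any other space. If neither $\Pi$ nor $v$ depends on $P$, then $\mathbb E_P\|\Pi Pv\|^2\le2s\gamma\|v\|^2$.*

*Proof.* Expand $v$ in a basis of the extra space, and $\Pi$ in a basis of its range. It then suffices to show $\mathbb E_P|\langle u|P|u'\rangle|^2\le2\gamma$ for unit vectors $u,u'$.

The real and imaginary parts each have the form $\operatorname{tr}(PB)$, with $B$ Hermitian and $\|B\|_1\le1$. Such a $B$ is a combination of states whose coefficients have absolute sum at most $1$. By Minkowski's inequality, each part has mean square at most $\gamma$. ∎

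### 1. The backward observables

Pad the protocol to exactly $N$ queries. Include the final measurement in the last instrument, so that acceptance is a function of the record. Store the record in a register $C_t$, and put
$$\Psi_t=\sum_h|h\rangle\otimes\psi_{t,h},\qquad t=1,\dots,N+1.$$
These are unit vectors. Let $K_{j|h}:SA\to I_{t+1}A$ be the Kraus operators used after query $t$. Then $\Psi_{t+1}=V_t\Psi_t$ for the isometry
$$V_t=\sum_{h,j}|hj\rangle\langle h|\otimes K_{j|h}\,|\Phi\rangle_{SJ_t},$$
which acts trivially on $E_t$. The instrument does not touch $J_t$, so
$$V_t^\dagger\,\hat\sigma_t\hat\sigma'_t\,V_t=\delta_{\sigma\sigma'}\mathbb 1\qquad(\sigma,\sigma'\in\mathcal P_n).\tag{D2}$$
In other words, the isometries $\hat\sigma_tV_t$ have mutually orthogonal ranges.

Fix $P,Q$. Let $H_{N+1}$ project onto accepting records. For $t\le N$, let $H_t$ be the acceptance operator on $C_tAI_t$ when queries $t,\dots,N$ are answered by $\Lambda_{P,Q}$. By (A2),
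$$H_t=B_t+\alpha Q_tB_t^P+\beta P_tB_t^Q,\qquad B_t^\sigma=V_t^\dagger\hat\sigma_tH_{t+1}V_t,\quad B_t=B_t^{\mathbb 1}.\tag{D3}$$
Each $B^\sigma_t$ is Hermitian, is block diagonal in the record, and otherwise acts only on $A$. Set $B_{N+1}=H_{N+1}$ and $B^P_{N+1}=B^Q_{N+1}=0$.

The operators $H_t$, $B_t$ and
$$G_t=B_t+\alpha Q_tB_t^P$$
all lie between $0$ and $\mathbb 1$. Indeed, they are acceptance operators when query $t$ is answered, respectively, by $\Lambda_{P,Q}$, by $\Lambda_0$, and by the version of $\Lambda_{P,Q}$ with $\beta=0$.

Correctness gives $\langle\Psi_1,H_1\Psi_1\rangle\ge2/3$ and $\|H_{N+1}\Psi_{N+1}\|^2\le1/3$. Therefore
$$\|H_1\Psi_1\|^2-\|H_{N+1}\Psi_{N+1}\|^2\ge\tfrac19.\tag{D4}$$

Define the residuals
$$e_t=H_{t+1}\Psi_{t+1}-V_tB_t\Psi_t=(\mathbb 1-V_tV_t^\dagger)H_{t+1}\Psi_{t+1},$$
and put $v_t=\|e_t\|$ and $v_{N+1}=0$. Then $\|H_{t+1}\Psi_{t+1}\|^2=\|B_t\Psi_t\|^2+v_t^2$. For $\sigma\ne\mathbb 1$, Eq. (D2) gives
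$$B_t^\sigma\Psi_t=V_t^\dagger\hat\sigma_te_t,\qquad\|B_t^\sigma\Psi_t\|\le v_t.\tag{D5}$$
Expanding (D3) now yields
$$\|H_t\Psi_t\|^2-\|H_{t+1}\Psi_{t+1}\|^2\le-(1-4\alpha^2)v_t^2+2\alpha|c_t|+2\beta|c_t'|,\tag{D6}$$
where
$$c_t=\langle B_t\Psi_t,\,Q_tB_t^P\Psi_t\rangle,\qquad c'_t=\langle B_t\Psi_t,\,P_tB_t^Q\Psi_t\rangle.$$

### 2. The two bottlenecks

The backward observables depend on $P$ and $Q$ in an arbitrary way. The next lemma bounds $c_t$ using only the residuals and quantities built from the null experiment, which can be averaged.

**Lemma 6.** *Put $u_t=v_t+\beta v_{t+1}$. There are nonnegative numbers $s_t,a_t,b_t$, depending on $(P,Q)$, such that*
$$|c_t|\le\beta s_tv_{t+1}+(a_t+b_t)u_t+u_t^2,$$
*with $\mathbb Es_t^2\le2\mu$ and $\mathbb E(a_t+b_t)^2\le16\mu^2$.*

*Proof.* Abbreviate $V=V_t$, $B=B_t$, $\hat P=\hat P_t$ and $G=G_{t+1}$.

*Step 1: the input bottleneck.* Let $\Pi_{t,h}$ project onto the support of the $E_t$-marginal of $\psi_{t,h}$, so that its rank is at most $2^k$. The projector $\Pi_t=\sum_h|h\rangle\langle h|\otimes\Pi_{t,h}$ fixes $\Psi_t$ and commutes with every $B_t^\sigma$. Define
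$$\bar Q=\Pi_tQ_t\Pi_t,\qquad\xi=\bar Q\Psi_t,\qquad s_t=\|\xi\|.$$
The vector $\xi$ depends on $Q$ but not on $P$. Lemma 5, applied to each record, gives $\mathbb E_Qs_t^2\le2\cdot2^k\gamma\le2\mu$. By (D5),
$$c_t=\langle B\xi,\,B_t^P\Psi_t\rangle=\langle\hat PVB\xi,\,e_t\rangle.$$

*Step 2: the reversed element.* Put $f=G\Psi_{t+1}-VB\Psi_t$. Then
$$e_t-f=\beta P_{t+1}B^Q_{t+1}\Psi_{t+1},$$
which has norm at most $\beta v_{t+1}$ by (D5). Hence $\|f\|\le u_t$ and
$$|c_t|\le\beta s_tv_{t+1}+|\langle\hat PVB\xi,\,f\rangle|.\tag{D7}$$

For each record $hj$, let $\Sigma_{hj}$ project onto the subspace
$$\operatorname{ran}\Pi_{t+1,hj}+Q_{t+1}\operatorname{ran}\Pi_{t+1,hj}$$
of $E_{t+1}$. Its rank is at most $2^{k+1}$. Let $\Sigma$ be the corresponding record-controlled projector. It depends on $Q$ but not on $P$. It fixes $\Psi_{t+1}$, and it commutes with $Q_{t+1}$ and hence with $G$. We split $f=\Sigma f+(\mathbb 1-\Sigma)f$ in (D7).

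*Step 3: the output bottleneck.* The contraction $\bar Q$ acts on $E_t$, controlled by $h$. Regard it also as an operator at time $t+1$, controlled by the prefix $h$ of the record. Then $\bar QV=V\bar Q$, and $\bar Q$ commutes with $B$ and $G$. Thus
$$VB\xi=\bar QVB\Psi_t=\bar Q(G\Psi_{t+1}-f)=GV\xi-\bar Qf.$$
The contraction $G$ commutes with $\Sigma$ and $\hat P$. Setting $a_t=\|\Sigma\hat PV\xi\|$, we obtain
$$|\langle\hat PVB\xi,\,\Sigma f\rangle|\le\|\Sigma\hat PVB\xi\|\,\|f\|\le(a_t+u_t)u_t.\tag{D8}$$
Neither $\Sigma$ nor $V\xi$ depends on $P$, and $\hat P=\pm P$ on $J_t$. Lemma 5, applied to each record, gives
$$\mathbb E_Pa_t^2\le4\cdot2^k\gamma\,s_t^2.$$

*Step 4: the complementary part.* Since $\Sigma$ fixes $G\Psi_{t+1}$, we have
$$(\mathbb 1-\Sigma)f=-(\mathbb 1-\Sigma)VB\Psi_t.$$
Let $\Xi_h$ project onto the subspace
$$(\mathbb 1-\Sigma)V\big(|h\rangle\otimes A\otimes\operatorname{ran}\Pi_{t,h}\big).$$
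This subspace has dimension at most $4^k$ and does not depend on $P$. It lies in the sector of records with prefix $h$, so different $h$ give orthogonal subspaces. The vector $(\mathbb 1-\Sigma)f$ lies in their direct sum.

Let $\xi_h$ be the component of $\xi$ with record $h$, and let $\|\cdot\|_2$ denote the Hilbert–Schmidt norm. Define
$$b_t^2=\sum_h\|\Xi_h\hat PV\|_2^2\,\|\xi_h\|^2.$$
Because $B$ is a block-diagonal contraction,
$$|\langle\hat PVB\xi,\,(\mathbb 1-\Sigma)f\rangle|\le\Big\|\sum_h\Xi_h\hat PVB\xi_h\Big\|\,\|f\|\le b_tu_t.\tag{D9}$$
By (D2), $\sum_{P\in\mathcal S}\hat PVV^\dagger\hat P\le\mathbb 1$. Hence $\sum_P\|\Xi_h\hat PV\|_2^2\le\operatorname{tr}\Xi_h\le4^k$, and
$$\mathbb E_Pb_t^2\le4^ks_t^2/|\mathcal S|.$$

Equations (D7)–(D9) give the stated bound on $|c_t|$. Averaging first over $P$ and then over $Q$ gives
$$\mathbb E(a_t+b_t)^2\le2\cdot4\mu\cdot\mathbb E_Qs_t^2\le16\mu^2.\qquad∎$$

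### 3. Proof of Theorem 3

Let $\nu^2=\sum_t\mathbb Ev_t^2$. By Minkowski's inequality, $\sum_t\mathbb Eu_t^2\le(1+\alpha)^2\nu^2$. Lemma 6, the Cauchy–Schwarz inequality and $4(1+\alpha)\le5$ give
$$\sum_t\mathbb E|c_t|\le\sqrt N\,\big(\beta\sqrt{2\mu}+5\mu\big)\,\nu+(1+\alpha)^2\nu^2.$$

If $\beta=0$, the term $c'_t$ is absent from (D6). If $\beta=\alpha$, exchanging $P$ and $Q$ preserves the channel and exchanges $c_t$ with $c'_t$, so $\mathbb E|c'_t|=\mathbb E|c_t|$.

For $\alpha\le1/12$, we have $4\alpha^2+4\alpha(1+\alpha)^2\le1/2$. Summing (D6) over $t$, averaging, and using (D4), we find
$$\frac19\le-\frac{\nu^2}2+4\alpha\sqrt N\big(\beta\sqrt{2\mu}+5\mu\big)\nu\le8\alpha^2N\big(\beta\sqrt{2\mu}+5\mu\big)^2\le16\alpha^2N\big(2\beta^2\mu+25\mu^2\big).$$
This is (D1). Taking $\beta=0$ gives the bound for $\mathrm{PTM}(\mathcal S)$. Taking $\beta=\alpha$ and using Lemma 1 gives the bound for $\mathrm{OTOC}(\mathcal S)$. ∎

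### 4. Proof of the corollaries

For $\mathcal S_w$ with $w\le n/50$ and $k=0$, Lemma 3 gives
$$\mu=\gamma+1/|\mathcal S_w|=O(3^{-w}).$$

For $\mathcal S_{\rm all}$, the identity $\sum_{P\ne\mathbb 1}\operatorname{tr}(\tau P)^2=d\operatorname{tr}\tau^2-1$ gives $\gamma=1/(d+1)$. For $k\le n$, it follows that
$$\mu=\frac{2^k}{d+1}+\frac{4^k}{d^2-1}\le3\cdot2^{k-n}.$$

Theorem 3 now gives the lower bounds of Corollaries 1 and 2. The stated upper bounds follow from Theorem 1 and Eq. (B3). ∎
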